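# Well-posedness on all convex constraint sets and solvability of generalized vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized vector equilibrium problems with a lower semi-continuous set-valued objective, a variable ordering cone satisfying a closedness condition, and convex improvement sets are considered on all bounded closed convex subsets of a reflexive Banach space. Necessary and sufficient criteria are given for generalized Hadamard well-posedness on all these sets and, for convex objectives whose scalarization is bounded on bounded sets, for generalized Tykhonov well-posedness. Without monotonicity or weak continuity, compactness of solutions under Hausdorff perturbations of the constraints implies existence of solutions, stability under Mosco convergence, and solvability of every quasi-equilibrium problem with a completely continuous constraint mapping. Conversely, in any Banach space, a problem with at most one solution on each constraint set is Hadamard well-posed on all of them, for the Hausdorff distance, if and only if its quasi-equilibrium problems with compact contractive constraint mappings are solvable. For monotone problems with finitely many continuous convex criteria, bounded on bounded sets of a reflexive space, both types of well-posedness amount to condition $(S_+)$ for each criterion. Solvability of their quasi-equilibrium problems under all linear perturbations amounts to $(S_+)$ for the sum of the criteria.

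**MSC:** Primary 49K40; 90C31; secondary 47J20; 90C33

**Keywords:** well-posedness; generalized vector quasi-equilibrium problem; Mosco convergence; condition $(S_+)$; converse existence theorem

## 1 Introduction and preliminaries

A problem is well-posed in the sense of Hadamard if its solution exists, is unique and depends continuously on the data. The notions of Tykhonov [1] and of Levitin and Polyak [2] replace the last requirement by the convergence of approximate solutions; see [3]. In convex minimization, these notions are closely linked once they are imposed on all closed convex constraint sets. For norms this goes back to Fan and Glicksberg [4] and Holmes [5], and for convex functions to Lucchetti and Patrone [6].

For equilibrium problems, well-posedness was studied by Bianchi *et al.* [7], Li and Li [8] and many others. Qu and Cheng [9] treated generalized vector quasi-equilibrium problems (GVQEPs) with set-valued objectives. They compared Tykhonov well-posedness, Hadamard well-posedness and well-posedness of a parametrical system, and showed by an example that the first two do not imply the third. Their sufficient criteria assume compactness. Their metric characterizations, like the more recent ones in [10, 11], are conditions on the approximating solution sets, and include the assumption that these sets are nonempty.

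Conditions on the objective itself come from operator theory. Browder's condition $(S_+)$ gives existence and strong convergence for variational inequalities [12, 13]. Existence theorems for quasi-variational and quasi-equilibrium problems use Brézis pseudomonotonicity, typically with continuity of the constraint mapping along weakly convergent sequences [14–16]. Converse results are known for linear operators on Hilbert spaces. Ernst and Théra [17] proved that solvability on all bounded closed convex sets forces pseudomonotonicity, and Arendt *et al.* [18] proved that convergence of all Galerkin schemes forces essential coercivity. We are not aware of corresponding characterizations of well-posedness, or of the solvability of quasi-equilibrium problems, for nonlinear equilibrium objectives.

The aim of this article is to give such characterizations. We treat objectives defined on the whole space and bounded constraint sets, and we take the two constraint mappings of [9] to be equal. Under assumptions (a1)–(a3) below, Hadamard's requirements turn out to depend on one another.

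- *Stability implies existence.* In a reflexive space, compactness of solutions under Hausdorff perturbations is equivalent to a condition involving only segments. It implies that all GVQEPs with completely continuous constraints are solvable (Section 2).
- *Individual well-posedness implies joint well-posedness.* Under the additional assumption (a4), generalized Tykhonov well-posedness on each constraint set of a reflexive space is equivalent to a form of $(S_+)$, and to well-posedness of the whole system under Mosco convergence. For the monotone problems described in (a5), it is also equivalent to generalized Hadamard well-posedness (Section 3).
- *Existence and uniqueness imply stability.* This holds in every Banach space, provided that existence is required for quasi-equilibrium problems. In reflexive spaces we also characterize solvability for scalar pseudomonotone problems and, under linear perturbations, for monotone vector problems (Section 4).

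Section 5 collects the relations and gives counterexamples to the unrestricted converses. The sufficiency arguments follow the Galerkin method of [12, 13], with a fixed-point step in the manner of Shafer and Sonnenschein [19]. The necessity arguments rest on Lemmas 2.1 and 4.1. The latter uses Klee's idea [20] of pushing fixed points along a ray without cluster points.

Throughout, $X$ is a real Banach space, $\rightharpoonup$ denotes weak convergence and $[x,z]$ is a closed segment. $\mathcal K$ is the family of nonempty bounded closed convex subsets of $X$, and $H$ is the Hausdorff distance. The Kuratowski noncompactness measure is denoted by $\alpha$, with $\alpha(\emptyset)=0$.

Let $Y$ be a real Hausdorff topological vector space and let $f:X\times X\to2^Y$ have nonempty values. For each $x\in X$, let $C(x)\ne Y$ be a closed convex cone with nonempty interior. For $P:X\to\mathcal K$, consider

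$$\text{(GVQEP)}_P\qquad\text{find }x\in P(x)\text{ such that }f(x,z)\cap(-\operatorname{int}C(x))=\emptyset\text{ for all }z\in P(x).$$

When $P\equiv K$, this is the generalized vector equilibrium problem $\text{(GVEP)}_K$. Put

$$B(x)=\{z\in X:f(x,z)\cap(-\operatorname{int}C(x))\neq\emptyset\},$$

$$\Omega(K)=\{x\in K:B(x)\cap K=\emptyset\},\qquad Z=\{x\in X:B(x)=\emptyset\}.$$

Thus $B(x)$ is the improvement set of $x$, $\Omega(K)$ is the solution set of $\text{(GVEP)}_K$, and $Z$ is the set of unconstrained solutions. A point $x$ solves $\text{(GVQEP)}_P$ exactly when $x\in\Omega(P(x))$.

**The following assumptions are in force throughout.**

- (a1) $f$ is lower semi-continuous on $X\times X$ for the norm topology.
- (a2) The mapping $W(x)=Y\setminus(-\operatorname{int}C(x))$ has closed graph.
- (a3) For each $x$, the set $B(x)$ is convex and $x\notin B(x)$.

**Definition 1.1** For $K_n,K\in\mathcal K$, write $K_n\xrightarrow{M}K$ (*Mosco convergence*) if $\bigcup_nK_n$ is bounded, $d(z,K_n)\to0$ for each $z\in K$, and every weak limit of points $z_i\in K_{n_i}$, $n_i\to\infty$, belongs to $K$.

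Hausdorff convergence in $\mathcal K$ implies Mosco convergence.

**Definition 1.2** A mapping $P:X\to\mathcal K$ is *completely continuous* if

- $\bigcup_xP(x)$ is bounded;
- $x_n\to x$ implies $P(x_n)\xrightarrow{M}P(x)$;
- for each bounded $\{x_n\}$, some subsequence of $\{P(x_n)\}$ Mosco converges in $\mathcal K$.

For $\eta\in(0,1)$, $P$ is a *compact $\eta$-contraction* if $H(P(x),P(x'))\le\eta\|x-x'\|$ for all $x,x'$ and the range of $P$ is relatively compact in $(\mathcal K,H)$.

The values of $P$ need not be compact. Compact $\eta$-contractions are completely continuous. In reflexive spaces, so are uniformly bounded mappings for which $x_n\rightharpoonup x$ implies $P(x_n)\xrightarrow{M}P(x)$.

**Lemma 1.1** *The graph of $B$ is open. Consequently, if $K_n\xrightarrow{M}K$, $x_n\in\Omega(K_n)$ and $x_n\to x$, then $x\in\Omega(K)$.*

*Proof* Let $y\in f(x,z)\setminus W(x)$. By (a2), some open neighborhood $U\times V$ of $(x,y)$ misses the graph of $W$. By (a1), $f(x',z')$ meets $V$ for all $(x',z')$ near $(x,z)$. This proves openness. For the second assertion, $x\in K$ by Mosco convergence. Each $z\in K$ is a limit of points $z_n\in K_n$, and $z_n\notin B(x_n)$ gives $z\notin B(x)$. □

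**Lemma 1.2**

(i) ([21]) *A decreasing sequence of nonempty bounded closed sets $A_n\subset X$ with $\alpha(A_n)\to0$ has nonempty compact intersection.*

(ii) ([22, 23]) *A reflexive space has an equivalent locally uniformly convex norm. For such a norm, each $z$ has a unique nearest point $\pi(z,K)$ in each $K\in\mathcal K$, and $K_n\xrightarrow{M}K$ implies $\pi(z,K_n)\to\pi(z,K)$.*

## 2 Generalized Hadamard well-posedness for GVEPs

In this section, the constraint set is the parameter. We show that the compactness requirement in generalized Hadamard well-posedness already implies the existence requirement.

**Definition 2.1** The problem is *stable* if, whenever $H(K_n,K)\to0$ in $\mathcal K$ and $x_n\in\Omega(K_n)$, the sequence $\{x_n\}$ has a convergent subsequence. No existence of solutions is assumed.

It is *generalized Hadamard well-posed* (GHWP) at $K$, for Hausdorff or Mosco convergence, if $\Omega(K)\ne\emptyset$ and, whenever $K_n\to K$ in that sense, every sequence $x_n\in\Omega(K_n)$ has a subsequence converging to a point of $\Omega(K)$. It is *Hadamard well-posed* (HWP) at $K$ if, in addition, $\Omega(K)$ is a singleton.

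**Definition 2.2** Condition $(S_*)$ holds on $D\subset X$ if

$$x_n\in D,\quad x_n\rightharpoonup x,\quad w_n\to x,\quad x_n\in\Omega([x_n,w_n])\quad\Longrightarrow\quad x_n\to x.$$

When $D$ is not mentioned, $D=X$.

The segments in this condition need not converge in the Hausdorff distance. The next lemma replaces them by a single convex set.

**Lemma 2.1** *Let $X$ be reflexive, let $x_n\rightharpoonup x$, and let $\{y_{i,n}\}_n$, $1\le i\le m$, be bounded sequences in $X^*$. After passing to a subsequence, there exist $K\in\mathcal K$ and positive numbers $\sigma_n\to0$ such that $d(x_n,K)\to0$ and*

$$\inf_{z\in K}\langle y_{i,n},z\rangle\ge\min\{\langle y_{i,n},x_n\rangle,\langle y_{i,n},x\rangle\}-\sigma_n\quad\text{for all }i,n.\tag{2.1}$$

*Proof* By translation, assume that $x=0$. We may also assume that $y_{i,n}\rightharpoonup y_i$ for each $i$. The subspace $N=\bigcap_i\ker y_i$ has finite codimension, so there are $x_n'\in N$ with $\|x_n'-x_n\|\to0$.

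Now $\langle y_{i,n},x_k'\rangle$ tends to zero as $n\to\infty$ for fixed $k$, and as $k\to\infty$ for fixed $n$. Choosing a subsequence inductively, we obtain

$$|\langle y_{i,n},x_k'\rangle|\le\frac1{\max\{n,k\}}\quad\text{for all }i\text{ and all }k\ne n.$$

Take $K=\overline{\operatorname{conv}}\{x_k':k\in\mathbb N\}$ and $\sigma_n=1/n+\max_i\|y_{i,n}\|\,\|x_n'-x_n\|$. The lower bound in (2.1) holds at every $x_k'$, and hence on $K$. □

**Lemma 2.2** *Let $X$ be reflexive. If $(S_*)$ fails on $D$, then there exist $K_n,K\in\mathcal K$ with $H(K_n,K)\to0$ and a sequence $x_n\in\Omega(K_n)\cap D$ with no convergent subsequence.*

*Proof* Take $x_n,w_n,x$ satisfying the hypotheses in Definition 2.2, with $\inf_n\|x_n-x\|>0$. Then $\{x_n\}$ has no convergent subsequence.

If $B(x_n)\neq\emptyset$, separate this open convex set from $[x_n,w_n]$. We obtain a unit functional $y_n$ with

$$B(x_n)\subset\{z:\langle y_n,z\rangle<c_n\},\qquad c_n=\min\{\langle y_n,x_n\rangle,\langle y_n,w_n\rangle\}.$$

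If $B(x_n)=\emptyset$, the same inclusion holds for any unit $y_n$.

Apply Lemma 2.1 and put $\tau_n=\sigma_n+\|w_n-x\|$. Then $y_n\ge c_n-\tau_n$ on $K$. Choose unit vectors $v_n$ with $\langle y_n,v_n\rangle=1$, and set

$$K_n=\overline{\operatorname{conv}}\big(\{x_n\}\cup(K+\tau_nv_n)\big).$$

Since $y_n\ge c_n$ on $K_n$, we have $x_n\in\Omega(K_n)$. Also, $H(K_n,K)\le\max\{d(x_n,K),\tau_n\}\to0$. □

**Theorem 2.1** *Let $X$ be reflexive and let $(S_*)$ hold on $X\setminus Z$. Then $\text{(GVQEP)}_P$ has a solution for every completely continuous $P$.*

*Proof* The hypotheses are unchanged by equivalent renorming, so we use the norm of Lemma 1.2(ii). Let $E$ be a closed ball containing all values of $P$. For $z\in X$, the mapping $\pi_z(x)=\pi(z,P(x))$ is continuous on $E$, and $\pi_z(E)$ is a relatively compact subset of $E$. For a nonempty finite set $D\subset X$, put

$$\Sigma_D=\Big\{x\in E:x\in P(x),\ B(x)\cap\operatorname{conv}\big(\{x\}\cup\{\pi_z(x):z\in D\}\big)=\emptyset\Big\}.$$

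These sets decrease as $D$ increases. They are closed, by the continuity of $P$ and $\pi_z$ and the openness of the graph of $B$.

*Step 1: $\Sigma_D\ne\emptyset$.* Let $\Lambda$ be the probability simplex in $\mathbb R^D$ and put $p(x,\mu)=\sum_{z\in D}\mu_z\pi_z(x)$. The sets

$$T=\overline{\operatorname{conv}}\bigcup_{z\in D}\pi_z(E),\qquad A=\{x\in T:x\in p(x,\Lambda)\}$$

are compact. Suppose that $\Sigma_D=\emptyset$. Then $B(x)$ meets $p(x,\Lambda)$ for every $x\in A$. Hence finitely many relatively open sets

$$U_j=\{x\in T:p(x,\mu^j)\in B(x)\},\qquad\mu^j\in\Lambda,\quad1\le j\le r,$$

cover $A$. Put $U_0=T\setminus A$ and choose any $\mu^0\in\Lambda$. Let $\{\beta_j\}_{j=0}^r$ be a partition of unity on $T$ subordinate to $\{U_j\}$, and put $\mu(x)=\sum_j\beta_j(x)\mu^j$.

By convexity, $p(x,\mu(x))\in B(x)$ for $x\in A$. Schauder's theorem gives $x\in T$ with $x=p(x,\mu(x))$. Then $x\in A$, so $x\in B(x)$, contrary to (a3).

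A point of $\Sigma_D\cap Z$ is already a solution. We may therefore assume that every $\Sigma_D$ misses $Z$.

*Step 2: $\inf_D\alpha(\Sigma_D)=0$.* Suppose that $\alpha(\Sigma_D)>2\delta>0$ for all $D$. Choose inductively finite sets $D_n$ and points $x_n\in\Sigma_{D_n}$ such that $\|x_n-x_k\|\ge\delta$ for $k<n$ and $D_{n+1}$ contains a $1/n$-net of $\operatorname{conv}\{x_1,\dots,x_n\}$.

Along a subsequence, $x_n\rightharpoonup x$ and $P(x_n)\xrightarrow{M}K$. Thus $x\in K$ and $d(x,P(x_n))\to0$ along it. By Mazur's theorem, there are $z_n\in D_n$ with $z_n\to x$. Put $w_n=\pi_{z_n}(x_n)$. Along the subsequence,

$$\|w_n-z_n\|=d(z_n,P(x_n))\to0,$$

so $w_n\to x$. Since $x_n\in\Sigma_{D_n}$, we have $x_n\in\Omega([x_n,w_n])\setminus Z$. Condition $(S_*)$ makes the subsequence converge, contradicting its separation.

*Step 3.* Choose increasing finite sets $F_n$ with $\alpha(\Sigma_{F_n})\to0$. By Lemma 1.2(i), $\Sigma=\bigcap_n\Sigma_{F_n}$ is compact, and

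$$\Sigma\cap\Sigma_D\supset\bigcap_n\Sigma_{F_n\cup D}\ne\emptyset\quad\text{for every }D.$$

The finite intersection property gives a point $x$ belonging to every $\Sigma_D$. Then $x\in P(x)$, and each $z\in P(x)$ satisfies $z=\pi_z(x)\notin B(x)$. □

**Theorem 2.2** *Let $X$ be reflexive. The following assertions are equivalent:*

(i) *the problem is stable;*

(ii) *$(S_*)$ holds;*

(iii) *the problem is GHWP at every $K\in\mathcal K$ for Mosco convergence.*

*If they hold, then $\text{(GVQEP)}_P$ has a nonempty compact solution set for every completely continuous $P$.*

*Proof* Lemma 2.2 gives (i)⇒(ii), and (iii)⇒(i) is immediate.

Assume (ii). Theorem 2.1 with constant $P$ gives $\Omega(K)\ne\emptyset$. Let $K_n\xrightarrow{M}K$ and $x_n\in\Omega(K_n)$. After passing to a subsequence, $x_n\rightharpoonup x\in K$. Choose $w_n\in K_n$ with $w_n\to x$. Since $[x_n,w_n]\subset K_n$, condition $(S_*)$ gives $x_n\to x$, and $x\in\Omega(K)$ by Lemma 1.1. This proves (iii).

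For the last assertion, existence follows from Theorem 2.1. If $x_n\in\Omega(P(x_n))$, then complete continuity and (iii) give a subsequence converging to some $x$. Along it, $P(x_n)\xrightarrow{M}P(x)$, so $x\in\Omega(P(x))$. □

## 3 Generalized Tykhonov well-posedness for GVEPs and GVQEPs

In this section, we treat approximate solutions. Fix $e:X\to Y$ with $e(x)\in\operatorname{int}C(x)$. As in [9], we use the scalarization

$$\zeta(x,z)=\inf\{t\in\mathbb R:f(x,z)\cap(te(x)-C(x))\ne\emptyset\}.$$

Since $e(x)$ is an interior point of $C(x)$,

$$\zeta(x,z)<t\iff f(x,z)\cap(te(x)-\operatorname{int}C(x))\ne\emptyset.\tag{3.1}$$

We add the following assumption.

- (a4) $e$ is continuous, $\zeta$ is bounded on bounded subsets of $X\times X$, and $f(x,\cdot)$ is $C(x)$-convex, that is, for all $x,z,z'\in X$ and $s\in[0,1]$,
$$(1-s)f(x,z)+sf(x,z')\subset f(x,(1-s)z+sz')+C(x).$$

By (3.1), the type I approximating solution set of [9] is

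$$\Omega(K,\varepsilon)=\{x\in X:d(x,K)\le\varepsilon,\ \zeta(x,z)\ge-\varepsilon\text{ for all }z\in K\}.$$

**Definition 3.1** An *approximating solution sequence* (ASS) of $\text{(GVQEP)}_P$ is a sequence $x_n\in\Omega(P(x_n),\varepsilon_n)$ with $\varepsilon_n\to0$. The problem is *generalized Tykhonov well-posed* (GTWP) if it has a solution and every ASS has a subsequence converging to a solution.

The system $\{\text{(GVEP)}_K:K\in\mathcal K\}$ is GTWP if every $\Omega(K)$ is nonempty and, whenever $K_n\xrightarrow{M}K$ and $\varepsilon_n\to0$, every sequence $x_n\in\Omega(K_n,\varepsilon_n)$ has a subsequence converging to a point of $\Omega(K)$.

**Definition 3.2** Condition $(S_+)$ holds if

$$x_n\rightharpoonup x,\quad\liminf_{n\to\infty}\ \inf_{z\in[x_n,x]}\zeta(x_n,z)\ge0\quad\Longrightarrow\quad x_n\to x.$$

**Remark 3.1** For a scalar variational inequality, $f(x,z)=\langle F(x),z-x\rangle$, this is Browder's condition: $x_n\rightharpoonup x$ and $\limsup\langle F(x_n),x_n-x\rangle\le0$ imply $x_n\to x$. Condition $(S_*)$ on $X\setminus Z$ is the same condition for $F/\|F\|$ on $\{F\ne0\}$.

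### 3.1 An exact criterion

**Lemma 3.1** *Assume (a4). Then $\zeta$ is upper semi-continuous. The functions $\zeta(x,\cdot)$ are convex, and are Lipschitz on each bounded set, uniformly for $x$ in a bounded set. If $K_n\xrightarrow{M}K$, $\varepsilon_n\to0$, $x_n\in\Omega(K_n,\varepsilon_n)$ and $x_n\to x$, then $x\in\Omega(K)$.*

*Proof* For each $t$, the mapping $x\mapsto te(x)+W(x)$ has closed graph. Hence (3.1) and the proof of Lemma 1.1 show that $\{\zeta<t\}$ is open. Convexity follows from (a4), and convexity with boundedness gives the Lipschitz estimate.

For the last assertion, $x\in K$. If $z\in K$ and $K_n\ni z_n\to z$, then $\zeta(x,z)\ge\limsup\zeta(x_n,z_n)\ge0$. □

**Theorem 3.1** *Let $X$ be reflexive and assume (a4). The following assertions are equivalent:*

(i) *$\lim_{\varepsilon\downarrow0}\alpha(\Omega(K,\varepsilon))=0$ for every $K\in\mathcal K$;*

(ii) *$\text{(GVEP)}_K$ is GTWP for every $K\in\mathcal K$;*

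(iii) *$(S_+)$ holds;*

(iv) *the system $\{\text{(GVEP)}_K:K\in\mathcal K\}$ is GTWP;*

(v) *$\text{(GVQEP)}_P$ is GTWP for every completely continuous $P$.*

*Each of them implies the assertions of Theorem 2.2.*

In (i), the approximating solution sets are not assumed to be nonempty.

*Proof* Taking $P$ constant gives (v)⇒(ii). If (i) fails at $K$, we can choose a uniformly separated sequence $x_n\in\Omega(K,1/n)$. Thus (ii)⇒(i).

(i)⇒(iii). Suppose that $x_n,x$ satisfy the hypotheses in Definition 3.2 and $\inf_n\|x_n-x\|>0$. Let $p_n$ minimize $\zeta(x_n,\cdot)$ on $[x_n,x]$. The convex optimality condition gives a subgradient $y_n$ of $\zeta(x_n,\cdot)$ at $p_n$ such that

$$\langle y_n,p_n\rangle\le\min\{\langle y_n,x_n\rangle,\langle y_n,x\rangle\}.$$

The sequence $\{y_n\}$ is bounded by Lemma 3.1. Pass to the subsequence and the set $K$ given by Lemma 2.1. For $z\in K$,

$$\zeta(x_n,z)\ge\zeta(x_n,p_n)+\langle y_n,z-p_n\rangle\ge\zeta(x_n,p_n)-\sigma_n.$$

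Thus, for each $\varepsilon>0$, the set $\Omega(K,\varepsilon)$ contains all but finitely many $x_n$. Hence $\alpha(\Omega(K,\varepsilon))\ge\alpha(\{x_n:n\in\mathbb N\})>0$, contrary to (i).

(iii)⇒(iv). The Lipschitz estimate shows that $(S_+)$ implies $(S_*)$. This gives the last assertion of the theorem and, in particular, existence on every $K$.

Let $K_n\xrightarrow{M}K$, $\varepsilon_n\to0$ and $x_n\in\Omega(K_n,\varepsilon_n)$. Along a subsequence, $x_n\rightharpoonup x\in K$. Both $d(x_n,K_n)$ and $d(x,K_n)$ tend to zero, so $\sup_{z\in[x_n,x]}d(z,K_n)\to0$. By the Lipschitz estimate, the hypothesis of $(S_+)$ holds. Therefore $x_n\to x$, and $x\in\Omega(K)$ by Lemma 3.1.

(iv)⇒(v). Assertion (iv) implies stability, so a solution exists by Theorem 2.2. Every ASS $\{x_n\}$ is bounded. Complete continuity and (iv) give a subsequence converging to some $x$. Along it, $P(x_n)\xrightarrow{M}P(x)$, and Lemma 3.1 gives $x\in\Omega(P(x))$. □

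### 3.2 Monotone problems with finitely many criteria

Consider the following assumption.

- (a5) $Y=\mathbb R^m$, $C(x)=\mathbb R^m_+$, $e(x)=(1,\dots,1)$, and $f=(f_1,\dots,f_m)$ is single-valued. Each $f_i$ is continuous, bounded on bounded sets and convex in its second variable, with $f_i(x,x)=0$ and $f_i(x,z)+f_i(z,x)\le0$.

It implies (a1)–(a4), with $\zeta=\max_if_i$. Every nonnegative combination of the $f_i$ defines a scalar problem satisfying (a5).

Let $\partial_i(x)$ be the subdifferential of $f_i(x,\cdot)$ at $x$. These sets are nonempty, and are uniformly bounded for $x$ in a bounded set. For $y\in\partial_i(x)$ and $q\in\partial_i(z)$,

$$\langle y,z-x\rangle\le f_i(x,z)\le-f_i(z,x)\le\langle q,z-x\rangle.\tag{3.2}$$

**Lemma 3.2** *Assume (a5), and suppose that $g=\sum_i\lambda_if_i$ fails $(S_+)$ for some $\lambda\in\mathbb R^m_+\setminus\{0\}$. Then there exist $u_n\rightharpoonup x$ with $\inf_n\|u_n-x\|>0$, and $y_{i,n}\in\partial_i(u_n)$, such that*

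$$\langle y_{i,n},u_n-x\rangle\to0\quad\text{whenever }\lambda_i>0.$$

*In particular, each $f_i$ with $\lambda_i>0$ fails $(S_+)$.*

*Proof* Let $x_n\rightharpoonup x$ witness the failure, with $\inf_n\|x_n-x\|>0$. Put $u_n=(x_n+x)/2$ and choose $y_{i,n}\in\partial_i(u_n)$. Since $u_n-x=x_n-u_n$, (3.2) gives

$$\limsup_n\sum_i\lambda_i\langle y_{i,n},u_n-x\rangle\le\limsup_n\big(-g(x_n,u_n)\big)\le0.$$

For fixed $q_i\in\partial_i(x)$, it also gives $\langle y_{i,n},u_n-x\rangle\ge\langle q_i,u_n-x\rangle\to0$. The stated limits follow. The last assertion follows from $f_i(u_n,z)\ge\langle y_{i,n},z-u_n\rangle$ for $z\in[u_n,x]$. □

**Theorem 3.2** *Let $X$ be reflexive and assume (a5). The following assertions are equivalent:*

(i) *the vector problem is stable;*

(ii) *each $f_i$ satisfies $(S_+)$;*

(iii) *$f$ satisfies $(S_+)$.*

*Hence all the numbered assertions of Theorems 2.2 and 3.1 are equivalent.*

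*Proof* Theorem 3.1 gives (iii)⇒(i).

(ii)⇒(iii). Suppose that $x_n\rightharpoonup x$, $\inf_n\|x_n-x\|>0$ and $\max_if_i(x_n,\cdot)\ge-\varepsilon_n$ on $[x_n,x]$, where $\varepsilon_n\to0$. By the minimax theorem, there are probability vectors $\lambda^n$ with $\sum_i\lambda_i^nf_i(x_n,\cdot)\ge-\varepsilon_n$ on these segments. Pass to a subsequence with $\lambda^n\to\lambda$. By boundedness, $\sum_i\lambda_if_i$ fails $(S_+)$. Lemma 3.2 then contradicts (ii).

(i)⇒(ii). Fix $i$. Solutions of the scalar problem for $f_i$ solve the vector problem. Hence the scalar problem is stable and satisfies $(S_*)$. We use the following consequence: if $p_k\rightharpoonup x$, $w_k\to x$ and $0\ne q_k\in\partial_i(p_k)$, then

$$\liminf_k\frac{\langle q_k,w_k-p_k\rangle}{\|q_k\|}\ge0\quad\Longrightarrow\quad p_k\to x.\tag{3.3}$$

Indeed, after moving $w_k$ by a vector tending to zero, we have $\langle q_k,w_k-p_k\rangle\ge0$. Then $p_k$ solves the scalar problem on $[p_k,w_k]$.

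Suppose that $f_i$ fails $(S_+)$. Take $u_n,x$ and $y_n=y_{i,n}$ from Lemma 3.2, and translate so that $x=0$. Then $\|y_n\|\to0$, since otherwise (3.3) with $w_k=0$ would make a subsequence of $\{u_n\}$ converge to zero.

Let $Z_i$ be the set of unconstrained solutions for $f_i$. It contains no ball. Indeed, if it contained a ball with center $b$, the sequence $b+tu_n$ would violate $(S_*)$ for small $t>0$.

Fix $v\notin Z_i$, put $p_n=v+u_n/2$, and choose $q_n\in\partial_i(p_n)$. We claim that $\liminf\|q_n\|>0$. Otherwise, along a subsequence, $f_i(z,p_n)\le-\langle q_n,z-p_n\rangle\to0$ for every $z$. Weak lower semi-continuity gives $f_i(z,v)\le0$ for every $z$. For $z_t=v+t(z-v)$ and $0<t<1$,

$$0=f_i(z_t,z_t)\le(1-t)f_i(z_t,v)+tf_i(z_t,z)\le tf_i(z_t,z).$$

Dividing by $t$ and letting $t\downarrow0$ gives $v\in Z_i$. This contradiction proves the claim.

Since $2v-p_n=p_n-u_n$, (3.2) yields

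$$\langle q_n,2v-p_n\rangle\ge\langle y_n,p_n-u_n\rangle\to0.$$

Now choose $v_k\notin Z_i$ with $v_k\to0$. By the preceding argument, there are increasing indices $n_k$ such that the points $\tilde p_k=v_k+u_{n_k}/2$ have nonzero subgradients $\tilde q_k\in\partial_i(\tilde p_k)$ with

$$\langle\tilde q_k,2v_k-\tilde p_k\rangle\ge-\|\tilde q_k\|/k.$$

Then (3.3), with $w_k=2v_k$, gives $u_{n_k}\to0$, a contradiction. □

## 4 Well-posedness as a consequence of solvability of GVQEPs

In this section, we prove converses to Theorem 2.1. Fix an arbitrary $\eta\in(0,1)$. The following lemma turns an unstable sequence of solutions into a quasi-equilibrium problem without solutions. It does not require reflexivity.

**Lemma 4.1** *Let $K\in\mathcal K$, and let $\{x_n\}$ have no convergent subsequence and satisfy $d(x_n,K)\to0$. Suppose that $c>0$ and that $\varphi_n:X\to\mathbb R$ are concave $1$-Lipschitz functions such that:*

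- (b1) *$\liminf_n\inf_K\varphi_n\ge0$;*
- (b2) *for all $n\ne k$, there is $v$ with $\|v\|\le1$ such that $\varphi_j(z+sv)\ge\varphi_j(z)+cs$ for $j\in\{n,k\}$, $z\in X$ and $s\ge0$;*
- (b3) *if $x_n\in L\in\mathcal K$ and $x\in\Omega(L)$, then $x=x_n$ or $\varphi_n(x)\le0$.*

*Then there is a compact $\eta$-contraction $P$, with $\sup_xH(P(x),K)\le\eta$, such that $\text{(GVQEP)}_P$ has no solution.*

*Proof* The hypotheses pass to subsequences.

*Step 1: a chain of triangles.* The sequence $\{x_n\}$ is bounded but not totally bounded. So there is $\delta>0$ such that, for each finite-dimensional subspace, infinitely many terms are at distance at least $\delta$ from it. We may therefore assume that

$$d(x_n,\operatorname{span}\{x_1,\dots,x_{n-1}\})\ge\delta,\qquad d(x_n,K)\le4^{-n},\qquad\inf_K\varphi_n\ge-4^{-n}.$$

Put $M=\sup_n\|x_n\|$ and $\Delta_n=\operatorname{conv}\{x_{n-1},x_n,x_{n+1}\}$ for $n\ge2$. Let $u=s_1x_{n-1}+s_2x_n+s_3x_{n+1}$ be a convex combination, and let $\rho$ be its distance to $\operatorname{span}\{x_1,\dots,x_{n-2}\}$. Then

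$$s_3\delta\le\rho,\qquad s_2\delta\le\rho+s_3M,\qquad s_1\delta\le\rho+(s_2+s_3)M.$$

Since $s_1+s_2+s_3=1$, we get $\rho\ge\gamma$ for some $\gamma>0$ depending only on $\delta$ and $M$. Thus $\Delta_n$ and $\Delta_k$ are at distance at least $\gamma$ when $|n-k|\ge3$. Consequently,

$$\liminf_nd(x,\Delta_n)\ge\gamma/2\quad\text{for every }x\in X.\tag{4.1}$$

*Step 2: a path of constraint sets.* Let $v_n$ be given by (b2) for the pair $n,n+1$, and put

$$L_n=\overline{\operatorname{conv}}\big(\{x_n,x_{n+1}\}\cup(K+2^{-n}v_n)\big).$$

Then $H(L_n,K)\le2^{-n}$. Define $L:[0,1/2]\to\mathcal K$ by $L(0)=K$ and

$$L((1+s)2^{-n})=\operatorname{cl}\big((1-s)L_n+sL_{n-1}\big),\qquad0\le s\le1,\quad n\ge2.$$

The distance $H$ is the uniform distance between support functions on the dual unit ball. Hence $H(L(t),K)\le t$, and $L$ is $3$-Lipschitz.

*Step 3: location of the solutions.* Let $n\ge2$ and $2^{-n}\le t\le2^{1-n}$. Both $L_{n-1}$ and $L_n$ contain $x_n$, so $x_n\in L(t)$. Moreover, $L(t)\subset\overline{\operatorname{conv}}(\Delta_n\cup G_n)$, where

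$$G_n=K+[2^{-n}v_n,\,2^{1-n}v_{n-1}].$$

Every point of $\Delta_n$ is within $4^{1-n}$ of $K$, so $\varphi_n\ge-5\cdot4^{-n}$ on $\Delta_n$. By (b2) and concavity, $\varphi_n\ge c2^{-n}-4^{-n}$ on $G_n$.

Put $R=\operatorname{diam}K+1$. If $z=(1-\mu)u+\mu g$, with $u\in\Delta_n$, $g\in G_n$ and $\mu\in[0,1]$, then

$$d(z,\Delta_n)\le\mu R,\qquad\varphi_n(z)\ge\mu c2^{-n}-5\cdot4^{-n}.$$

By continuity,

$$\varphi_n(z)\ge\frac{c2^{-n}}R\,d(z,\Delta_n)-5\cdot4^{-n}\quad\text{for all }z\in L(t).$$

Together with (b3), this gives

$$x\in\Omega(L(t))\quad\Longrightarrow\quad d(x,\Delta_n)\le r_n:=5R2^{-n}/c.\tag{4.2}$$

*Step 4: the constraint mapping.* Define

$$\theta(x)=\min\Big\{\frac\eta3,\ \inf_{n\ge2}\Big(2^{-n-1}+\frac\eta3\max\{d(x,\Delta_n)-r_n,0\}\Big)\Big\}.$$

This function is $\eta/3$-Lipschitz. It is strictly positive, by (4.1) and $r_n\to0$. Hence $P=L\circ\theta$ is a compact $\eta$-contraction with $H(P(x),K)\le\eta$.

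Suppose that $x\in\Omega(P(x))$. Choose $n\ge2$ with $2^{-n}\le\theta(x)\le2^{1-n}$. By (4.2), $d(x,\Delta_n)\le r_n$. Therefore $\theta(x)\le2^{-n-1}$, a contradiction. □

### 4.1 Problems with unique solutions and pseudomonotone problems

We use the following assumption.

- (a6) If distinct points $x,z$ both belong to $\Omega([x,z])$ and $B(x)\neq\emptyset$, then $z\in\operatorname{cl}B(x)$.

**Remark 4.1** Assumption (a6) holds vacuously if each $\Omega(K)$ has at most one point. It also holds for a scalar $f$ that is convex in its second variable and pseudomonotone in the sense of Karamardian, that is, $f(z,x)\ge0$ implies $f(x,z)\le0$. Indeed, in the situation of (a6) we then have $f(x,z)\le0$. For $p\in B(x)$, convexity gives $(1-s)z+sp\in B(x)$ whenever $0<s\le1$.

**Proposition 4.1** *Let $X$ be any Banach space and assume (a6). Suppose that $H(K_n,K)\to0$ in $\mathcal K$ and that a sequence $x_n\in\Omega(K_n)\setminus Z$ has no convergent subsequence. Then the conclusion of Lemma 4.1 holds.*

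*Proof* By separation, there are unit functionals $y_n$ such that the affine function

$$\varphi_n(z)=\langle y_n,z\rangle-\inf_{u\in K_n}\langle y_n,u\rangle$$

is negative on $B(x_n)$. We have $\varphi_n(x_n)\ge0$ and $\inf_K\varphi_n\ge-H(K_n,K)$, so (b1) holds.

To prove (b3), let $x_n\in L$ and $x\in\Omega(L)$, and suppose that $x\ne x_n$ and $\varphi_n(x)>0$. Then $\varphi_n\ge0$ on $[x_n,x]\subset L$, so both endpoints belong to $\Omega([x_n,x])$. By (a6), $x\in\operatorname{cl}B(x_n)$, which contradicts $\varphi_n(x)>0$.

It remains to arrange (b2). Three unit functionals cannot have all pairwise sums of norm less than $1/2$, because $2y=(y+y')+(y+y'')-(y'+y'')$. By Ramsey's theorem, we may pass to a subsequence with $\|y_n+y_k\|\ge1/2$ for all $n\ne k$. For $s\in[0,1]$,

$$\|(1-s)y_n+sy_k\|\ge\max\{|1-2s|,\ \tfrac14-|1-2s|\}\ge\tfrac18.$$

The minimax theorem gives $v$ with $\|v\|\le1$ and $\min\{\langle y_n,v\rangle,\langle y_k,v\rangle\}\ge1/9$. Thus (b2) holds with $c=1/9$, and Lemma 4.1 applies. □

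**Theorem 4.1** *Let $X$ be any Banach space, and suppose that each $\Omega(K)$, $K\in\mathcal K$, has at most one point. The following assertions are equivalent:*

(i) *the problem is HWP at every $K\in\mathcal K$ for Hausdorff convergence;*

(ii) *$\text{(GVQEP)}_P$ has a solution for every compact $\eta$-contraction $P$.*

*Proof* Under (i), $\Omega$ is a continuous single-valued mapping on $(\mathcal K,H)$. Thus $\Omega\circ P$ is continuous with relatively compact range, and Schauder's theorem gives (ii).

Under (ii), constant mappings give existence on every $K$. Two distinct points of $Z$ would both solve the problem on the segment joining them, so $Z$ has at most one point. A sequence without a convergent subsequence therefore has only finitely many terms in $Z$. Proposition 4.1 gives stability, and Lemma 1.1 gives (i). □

**Theorem 4.2** *Let $X$ be reflexive and assume (a6). The following assertions are equivalent:*

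(i) *$(S_*)$ holds on $X\setminus Z$;*

(ii) *$\text{(GVQEP)}_P$ has a solution for every completely continuous $P$;*

(iii) *$\text{(GVQEP)}_P$ has a solution for every compact $\eta$-contraction $P$.*

*If bounded subsets of $Z$ are relatively compact, these are also equivalent to the numbered assertions of Theorem 2.2.*

*Proof* Theorem 2.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Lemma 2.2 with $D=X\setminus Z$, followed by Proposition 4.1, gives (iii)⇒(i). Under the last hypothesis, weakly convergent sequences in $Z$ converge strongly. Hence $(S_*)$ holds on $X\setminus Z$ if and only if it holds on $X$. □

Recall that a norm has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

**Corollary 4.1** *A Banach space is reflexive and has the Kadec–Klee property if and only if, for every compact $\eta$-contraction $P$, some $x$ is a point of least norm in $P(x)$.*

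*Proof* The objective $f(x,z)=\|z\|-\|x\|$ satisfies (a5) and (a6), and $Z=\{0\}$. If $x_n\rightharpoonup x$, then $\min_{z\in[x_n,x]}\|z\|\to\|x\|$. Thus $(S_+)$ is exactly the Kadec–Klee property, and Theorem 3.1 gives one implication.

Conversely, the constant constraints $\{z:\langle y,z\rangle\ge1,\ \|z\|\le2\}$, with $\|y\|=1$, show that every functional attains its norm. Hence $X$ is reflexive by James's theorem [24]. Theorems 4.2 and 3.2 then give $(S_+)$. □

### 4.2 Monotone vector problems

Assumption (a6) can fail when there are several criteria. Lemma 4.1 still gives an exact answer under (a5). For $a=(a_1,\dots,a_m)\in(X^*)^m$, put

$$f_i^a(x,z)=f_i(x,z)+\langle a_i,z-x\rangle.$$

**Theorem 4.3** *Let $X$ be reflexive and assume (a5). The following assertions are equivalent:*

(i) *$f_1+\dots+f_m$ satisfies $(S_+)$, or equivalently its scalar problem is GTWP on every $K\in\mathcal K$;*

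(ii) *$\text{(GVQEP)}_P$ with objective $f^a$ is solvable for every $a$ and every completely continuous $P$;*

(iii) *$\text{(GVQEP)}_P$ with objective $f^a$ is solvable for every $a$ and every compact $\eta$-contraction $P$.*

*Proof* If $x_n\rightharpoonup x$, then $\langle a_i,z-x_n\rangle\to0$ uniformly for $z\in[x_n,x]$. So linear perturbations preserve $(S_+)$. Under (i), Theorem 3.1 solves the quasi-equilibrium problem for $\sum_if_i^a$, and its solutions solve the vector problem. Thus (i)⇒(ii), and (ii)⇒(iii) is immediate.

Suppose that (i) fails. Take $u_n,x,y_{i,n}$ from Lemma 3.2 with all $\lambda_i=1$. We may assume that $y_{i,n}\rightharpoonup y_i$. Choose unit vectors $y\in X^*$ and $v\in X$ with $\langle y,v\rangle=1$. Put $a_i=y-y_i$ and $q_{i,n}=y_{i,n}+a_i$. Then

$$q_{i,n}\rightharpoonup y,\qquad\langle q_{i,n},u_n-x\rangle\to0.$$

After discarding finitely many terms, $\langle q_{i,n},v\rangle\ge1/2$ for all $i,n$.

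Apply Lemma 2.1 to $u_n$ and $q_{i,n}$, obtaining a subsequence and a set $K$. Let $\ell=\sup_{i,n}\|q_{i,n}\|$ and define

$$\varphi_n(z)=\ell^{-1}\min_i\langle q_{i,n},z-u_n\rangle.$$

These functions are concave and $1$-Lipschitz. They satisfy (b1) by (2.1), and (b2) with $c=1/(2\ell)$.

If $\varphi_n(z)>0$, then

$$f_i^a(z,u_n)\le-f_i^a(u_n,z)\le-\langle q_{i,n},z-u_n\rangle<0\quad\text{for every }i.$$

Thus $z$ cannot solve the problem for $f^a$ on a set containing $u_n$. This proves (b3) for the sequence $\{u_n\}$. Lemma 4.1 shows that (iii) fails. □

In particular, let $F:X\to X^*$ be a continuous monotone operator on a reflexive space, bounded on bounded sets. Browder's condition $(S_+)$ is necessary and sufficient for the quasi-variational inequality

$$x\in P(x),\qquad\langle F(x)+a,z-x\rangle\ge0\quad\text{for all }z\in P(x)$$

to be solvable for all $a\in X^*$ and all compact $\eta$-contractions $P$, however small $\eta$ is.

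## 5 Relations among the types of well-posedness

In this section, we summarize the results and examine their hypotheses. Let $X$ be reflexive and assume (a1)–(a4). With $K$ ranging over $\mathcal K$ and $P$ over the completely continuous mappings, we have

$$\begin{array}{c}
(S_+)\iff\text{every (GVEP)}_K\text{ is GTWP}\iff\text{the system is GTWP}\iff\text{every (GVQEP)}_P\text{ is GTWP}\\[3pt]
\Downarrow\\[3pt]
(S_*)\iff\text{stability}\iff\text{GHWP at every }K\text{ for Mosco convergence}\\[3pt]
\Downarrow\\[3pt]
\text{every (GVQEP)}_P\text{ is solvable}.
\end{array}$$

The first downward implication is reversible under (a5). The second is reversible under (a6), if bounded subsets of $Z$ are relatively compact. The next two examples show that neither is reversible in general. Below, $b_n$ denotes the $n$th unit coordinate vector.

**Example 5.1** Let $X=\ell^2$ and

$$f(x,z)=c(x)\langle x,z-x\rangle,\qquad c(x)=\inf_n\big(1/n+\|x-b_n\|\big).$$

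The function $c$ is positive and Lipschitz, and (a1)–(a4) hold for this scalar problem. Its only solution on $K$ is the point of least norm, so it is HWP at every $K$. However, $c(b_n)\le1/n$, so $\{b_n\}$ is an ASS on the closed unit ball. The problem on that ball is not GTWP.

**Example 5.2** On $\ell^2$, let $f_i(x,z)=g_i(z)-g_i(x)$, where

$$g_1(x)=\|x\|^2,\qquad g_2(x)=\sum_jx_j^2/j.$$

The sum $f_1+f_2$ satisfies $(S_+)$, by the weak lower semi-continuity of $g_2$ and the Kadec–Klee property. The sequence $\{b_n\}$ shows that $f_2$ fails $(S_+)$.

By Theorems 4.3 and 3.2, the vector problem for $(f_1,f_2)$ is solvable for every completely continuous $P$, but is not stable. Here $Z=\{0\}$, so (a6) cannot be omitted from Theorem 4.2.

The scalar problem for $f_2$ has exactly one solution on each $K\in\mathcal K$, and is not stable by Theorem 3.2. Hence constant constraint mappings do not suffice in Theorem 4.1. That theorem gives, for each $\eta\in(0,1)$, a compact $\eta$-contraction $P$ such that no $x$ minimizes $g_2$ over $P(x)$.

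Finally, reflexivity cannot be omitted from Theorems 2.2 and 3.1, even for scalar monotone problems.

**Example 5.3** Let $X=\ell^1$, put $T_j(x)=\sum_{i\ge j}|x_i|$, and define

$$f(x,z)=\sum_jT_j(x)(|z_j|-|x_j|).$$

With $d_j=|x_j|-|z_j|$, we have

$$f(x,z)+f(z,x)=-\frac12\Big(\sum_jd_j\Big)^2-\frac12\sum_jd_j^2\le0,$$

and (a5) holds. Also,

$$\sum_jT_j(x)|x_j|=\frac12\Big(\|x\|^2+\sum_jx_j^2\Big).\tag{5.1}$$

For every $x$ in the simplex $\{x\ge0:\sum_jx_j=1\}$, it follows that $\lim_kf(x,b_k)\le-1/2$. Thus the problem has no solution on the simplex.

Nevertheless, every ASS $\{x^n\}$ on any $K\in\mathcal K$ has a convergent subsequence. To see this, pass to a subsequence such that $x^n\to u\in\ell^1$ coordinatewise and $\|x^n\|\to\|u\|+\rho$, where $\rho\ge0$. Choose $z^k\in K$ with $\|z^k-x^k\|\to0$. For fixed $n$, $T_j(x^n)\to0$ as $j\to\infty$. Therefore, letting $k\to\infty$ in $f(x^n,z^k)\ge-\varepsilon_n$ gives $f(x^n,u)\ge-\varepsilon_n$.

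On the other hand, $T_j(x^n)\to T_j(u)+\rho$ for each $j$. Dominated convergence, Fatou's lemma and (5.1) give

$$\limsup_nf(x^n,u)\le\frac12\|u\|^2+\rho\|u\|-\frac12(\|u\|+\rho)^2=-\frac{\rho^2}2.$$

Hence $\rho=0$, and $x^n\to u$ in norm. In particular, assertion (i) of Theorem 3.1 holds. By the Lipschitz estimate of Lemma 3.1, solutions on sets converging to $K$ in the Hausdorff distance form an ASS on $K$. The problem is therefore stable, although it is not solvable on every $K$.

We do not know whether every nonreflexive Banach space admits such an example defined on the whole space.

## References

1. Tykhonov, AN: On the stability of the functional optimization problem. USSR Comput. Math. Math. Phys. **6**, 28-33 (1966)
2. Levitin, ES, Polyak, BT: Convergence of minimizing sequences in conditional extremum problems. Sov. Math. Dokl. **7**, 764-767 (1966)
3. Dontchev, AL, Zolezzi, T: Well-Posed Optimization Problems. Lecture Notes in Mathematics, vol. 1543. Springer, Berlin (1993)
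4. Fan, K, Glicksberg, I: Some geometric properties of the spheres in a normed linear space. Duke Math. J. **25**, 553-568 (1958)
5. Holmes, RB: A Course on Optimization and Best Approximation. Lecture Notes in Mathematics, vol. 257. Springer, Berlin (1972)
6. Lucchetti, R, Patrone, F: Hadamard and Tyhonov well-posedness of a certain class of convex functions. J. Math. Anal. Appl. **88**, 204-215 (1982)
7. Bianchi, M, Kassay, G, Pini, R: Well-posed equilibrium problems. Nonlinear Anal. **72**, 460-468 (2010)
8. Li, SJ, Li, MH: Levitin-Polyak well-posedness of vector equilibrium problems. Math. Methods Oper. Res. **69**, 125-140 (2009)
9. Qu, DN, Cheng, CZ: Several types of well-posedness for generalized vector quasi-equilibrium problems with their relations. Fixed Point Theory Appl. **2014**, Article ID 8 (2014)
10. Sofonea, M, Xiao, YB: Tykhonov well-posedness of elliptic variational-hemivariational inequalities. arXiv:1912.11340 (2019)
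11. Dey, S, Gibali, A, Reich, S: Levitin-Polyak well-posedness for split equilibrium problems. arXiv:2208.07126 (2022)
12. Browder, FE: Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces. Proc. Sympos. Pure Math., vol. 18, part 2. Am. Math. Soc., Providence (1976)
13. Mosco, U: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510-585 (1969)
14. Kano, R, Kenmochi, N, Murase, Y: Existence theorems for elliptic quasi-variational inequalities in Banach spaces. In: Recent Advances in Nonlinear Analysis, pp. 149-169. World Scientific, Hackensack (2008)
15. Kanzow, C, Steck, D: Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. SIAM J. Optim. **29**, 3174-3200 (2019)
16. Bianchi, M, Kassay, G, Pini, R: Brezis pseudomonotone bifunctions and quasi equilibrium problems via penalization. J. Glob. Optim. **82**, 483-498 (2022)
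17. Ernst, E, Théra, M: A converse to the Lions-Stampacchia theorem. ESAIM Control Optim. Calc. Var. **15**, 810-817 (2009)
18. Arendt, W, Chalendar, I, Eymard, R: Galerkin approximation of linear problems in Banach and Hilbert spaces. IMA J. Numer. Anal. **42**, 165-198 (2022)
19. Shafer, W, Sonnenschein, H: Equilibrium in abstract economies without ordered preferences. J. Math. Econ. **2**, 345-348 (1975)
20. Klee, VL: Some topological properties of convex sets. Trans. Am. Math. Soc. **78**, 30-45 (1955)
21. Kuratowski, C: Sur les espaces complets. Fundam. Math. **15**, 301-309 (1930)
22. Troyanski, SL: On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. Stud. Math. **37**, 173-180 (1971)
23. Tsukada, M: Convergence of best approximations in a smooth Banach space. J. Approx. Theory **40**, 301-309 (1984)
24. James, RC: Characterizations of reflexivity. Stud. Math. **23**, 205-216 (1964)
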